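# The Price of Inexact Regularization in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual linear regression when the regularization matrix is known only approximately. With the exact sum of the past Hessians, generalized $\ell_2$-regularization reproduces the oracle estimator that pools all data. Suppose instead that the matrix used at task $t$ has relative spectral error $\delta_t$. If tasks and weights share an eigenbasis, the estimation error is inflated by at most $\max_t(1-\delta_t^2)^{-1}$. We show that in general the worst-case inflation is exactly $\prod_t(1-\delta_t^2)^{-1}$, and that no update linear in the residuals does better. Next, for $N$ bounded samples in dimension $p\ge2$ and a fixed accuracy $\delta$, we derive the sharp worst-case rate $N^{-1+p\delta^2/(1-\delta^4)}$. Thus every fixed $\delta>0$ destroys the oracle rate, and consistency is lost at $\delta\approx p^{-1/2}$. Changing the update can move this threshold by at most a factor of order $\sqrt{\log p}$. Finally, when only the tasks commute, we find two exact phase transitions, at $\delta=\sqrt p-\sqrt{p-1}$ and $\delta=1/\sqrt p$.

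## 1 Introduction

A continual learner meets its tasks one at a time and cannot return to old data. Regularization-based methods replace these data by the current estimate and a weight matrix, which records how firmly the past determines each direction. In linear regression, the natural weight is the sum of the past Hessians. Zhao et al. (2024) showed that, up to a prior term, this choice is optimal for tasks with commuting covariance matrices, and that it matches the oracle estimator.

In practice the weight matrix is approximated (Kirkpatrick et al., 2017; Ritter et al., 2018). Theorem 4.3 of Zhao et al. shows that a sufficiently good approximation costs a constant factor, however many tasks arrive. That theorem requires the approximation to be diagonal in the common eigenbasis of the tasks. For exact weights commutativity plays no role, since the method is then recursive least squares. One might expect the same for approximate weights. We therefore ask:

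*How accurately must the weight matrix be remembered if its eigenvectors, as well as its eigenvalues, may be wrong?*

Our contributions are the following.

- We determine the exact minimax price of inexact weights. It is bounded in the number of tasks if and only if $\sum_t\delta_t^2<\infty$ (Theorem 4.1).
- We find the sharp rate of generalized $\ell_2$-regularization for bounded features and a well-conditioned pooled design (Theorem 4.2).
- We show that a polynomial loss is unavoidable for all residual-linear updates, including early stopping with any learning rate matrix (Theorem 4.3).
- We show that commuting tasks alone do not protect the method, and we find the rate throughout the range where it is consistent (Theorem 5.1).

The table lists the worst-case estimation error of the method for $N$ samples and relative error $\delta$.

| What commutes | Accuracy | Error |
|---|---|---|
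| Tasks and weights | $0<\delta<1$ | $N^{-1}$ |
| Tasks | $0<\delta\le\sqrt p-\sqrt{p-1}$ | $N^{-1}\log N$ |
| Tasks | $\sqrt p-\sqrt{p-1}<\delta\le1/\sqrt p$ | $N^{-2(1-\delta\sqrt p)/(1-\delta^2)}$ |
| Tasks | $1/\sqrt p<\delta<1$ | tends to $\infty$ |
| No assumption | $0<\delta<1$ | $N^{-1+p\delta^2/(1-\delta^4)}$ |

### 1.1 Related Work

**Approximate regularizers.** The closest result is the sensitivity theorem of Zhao et al. (2024) described above. Heckel (2022) proved two-task guarantees for sketched regularizers and observed that the approximation errors accumulate over further tasks. He also showed that a diagonal regularizer can fail when it approximates the Hessian poorly. Li et al. (2025) established a trade-off between memory and risk for two commuting tasks. Karpel et al. (2026) and Karpel and Soudry (2026) derived high-dimensional risk formulas for isotropic and diagonal regularizers under random designs. These works do not determine what a spectral approximation guarantee implies over an arbitrary task sequence.

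**Misspecified weights in other settings.** The one-step factor $(1-\delta^2)^{-1}$ is the Kantorovich constant from the theory of least squares with wrong weights (Watson, 1955; Marshall and Olkin, 1990). The upper bound in Theorem 4.1 iterates that inequality. Knyazev and Lashuk (2007) found an analogous worst case for conjugate gradients, where a varying preconditioner makes a one-step bound tight at every step. Rupp (2015) discussed worst-case divergence of adaptive filters, and An and Huo (2026) studied how quickly a preconditioner must stabilize in averaged stochastic approximation.

Our use of the log-determinant as a clock follows Lai and Wei (1982). The $\ell_q$ argument for commuting tasks is related to the maximum-norm analysis of coordinatewise iterations by Chazan and Miranker (1969). The sign choice in our minimax bounds is a two-point argument in the style of Le Cam.

## 2 Continual Linear Regression

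**Data.** Tasks $t=0,1,\dots,T$ arrive in order, with
$$y_t=X_tw_*+\varepsilon_t,\qquad X_t\in\mathbb R^{n_t\times p},\quad p\ge2.$$
The designs are fixed. The noise vectors are independent and centered, with covariance $\sigma^2I$ and $\sigma>0$. Write
$$A_t=X_t^\top X_t,\qquad S_t=A_0+\dots+A_t.$$
We assume $S_0\succ0$ and fit task $0$ by least squares, which gives $\widehat w_0$. Later tasks may have any rank.

**Inexact weights.** A symmetric matrix $H$ is *$\delta$-accurate* for $S\succ0$ if
$$(1-\delta)S\preceq H\preceq(1+\delta)S.$$
When task $t\ge1$ arrives, the learner holds only $\widehat w_{t-1}$ and a deterministic matrix $H_t$ that is $\delta_t$-accurate for $S_{t-1}$, where $0<\delta_t<1$. An *instance* consists of the designs and these weights.

**Evaluation metric.** The estimation error is $\mathcal L(\widehat w)=\mathbb E\|\widehat w-w_*\|^2$.

**Oracle estimator.** Least squares on the pooled data has error $\mathcal L(\widehat w_T^{\rm ORA})=\sigma^2\operatorname{tr}S_T^{-1}$. We call $\mathcal L(\widehat w_T)/\mathcal L(\widehat w_T^{\rm ORA})$ the *price* of an algorithm on an instance.

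## 3 Learning Algorithms

### 3.1 Generalized $\ell_2$-Regularization

Our main object is generalized $\ell_2$-regularization (GR):
$$\widehat w_t=\arg\min_w\big\{\|X_tw-y_t\|^2+(w-\widehat w_{t-1})^\top H_t(w-\widehat w_{t-1})\big\}.$$
Our $H_t$ is $n_t$ times the matrix of Zhao et al. (2024). With $H_t=S_{t-1}$, GR equals the oracle estimator. As a baseline, we restate their sensitivity argument in terms of relative errors.

**Proposition 3.1 (Common eigenbasis).** *If all the matrices $A_t$ and $H_t$ commute with one another, the price of GR is at most $\max_t(1-\delta_t^2)^{-1}$.*

### 3.2 Gain Rules

A learner that distrusts $H_t$ may prefer another update. A *gain rule* is a sequence $K=(K_t)$ of arbitrary deterministic matrix-valued functions, used as
$$\widehat w_t=\widehat w_{t-1}+K_t(H_t,X_t)\,(y_t-X_t\widehat w_{t-1}).$$
The functions need not be continuous, and they may be tuned to the horizon, the sample size and the accuracies.

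GR is the rule $K_t=(H_t+A_t)^{-1}X_t^\top$. Other examples are the minimum norm estimator, continual ridge regression, and GR with a rescaled or damped weight. Early stopping is also a gain rule whenever its learning rate matrix and stopping time are computed from $(H_t,X_t)$.

## 4 Inexact Weights Destroy the Oracle Rate

### 4.1 Assumptions

Our first theorem places no restriction on the designs. For rates in the sample size $N$, we use two conditions.

**Assumption 4.1 (Bounded features).** The tasks have at most $N$ samples in total, and each feature vector satisfies $\|x\|^2\le p$.

**Assumption 4.2 (Well-conditioned pooled design).** $S_0\succeq I$ and $S_T\succeq(N/2)I$.

Under these conditions the oracle error lies between $p\sigma^2/N$ and $2p\sigma^2/N$. Let $\mathcal R_N(K)$ be the supremum of $\mathcal L(\widehat w_T)/\sigma^2$ over all such instances with $\delta_t\equiv\delta$. The symbols $\asymp$ and $\gtrsim$ refer to $N\to\infty$, with constants depending only on $p$ and $\delta$.

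### 4.2 Main Results

Without a common eigenbasis, the maximum in Proposition 3.1 becomes a product.

**Theorem 4.1 (Exact minimax price).** *For every $p\ge2$, $T\ge1$ and $\delta_1,\dots,\delta_T\in(0,1)$,*
$$\inf_{\text{gain rules}}\ \sup_{\text{instances}}\ \frac{\mathcal L(\widehat w_T)}{\mathcal L(\widehat w_T^{\rm ORA})}=\prod_{t=1}^T\frac1{1-\delta_t^2}.$$
*GR attains the infimum. The lower bound holds even if each of the tasks $1,\dots,T$ has one sample.*

A fixed accuracy can therefore cost a factor exponential in $T$, already in the plane. The hard instances use tasks of rapidly growing magnitude. The next theorem bounds the price by the amount of information received, and shows that a polynomial loss remains for bounded features.

**Theorem 4.2 (Sharp rate of GR).** *Let $\delta_t\equiv\delta$ and $\theta=\delta^2/(1-\delta^4)$.*

*(i) On every instance, with $D=\det S_T/\det S_0$, the price of GR is at most*
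$$1+\frac{\delta^2}{(1-\delta)^2}\cdot\frac{D^\theta-1}{\theta}.$$

*(ii) $\mathcal R_N(\mathrm{GR})\asymp N^{-1+p\theta}$.*

*(iii) For every $\epsilon>0$ there are $c_\epsilon>0$ and one infinite instance with $\|x\|^2\le p$ such that, for all $t$,*
$$S_t\succeq c_\epsilon N_tI\quad\text{and}\quad\mathcal L(\widehat w_t)\ge c_\epsilon\sigma^2N_t^{-1+p\theta-\epsilon},$$
*where $N_t=n_0+\dots+n_t$.*

Hence GR is uniformly consistent if and only if $p\delta^2<1-\delta^4$. In dimension $10^4$, a one percent error is too large. Part (iii) shows that the loss persists when the pooled design is well conditioned at all times.

The exponent has a simple interpretation. Consider a new feature whose correlation with the current error is $a$, in the geometry of $S_{t-1}$. To leading order it removes a fraction of the squared error proportional to $a^2$, while a wrong weight can add a fraction proportional to $2\delta a$. The net increase is largest at $a=\delta$, where it equals $\delta^2$. It is incurred per unit of $\log\det S_t$, and there are about $p\log N$ such units.

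### 4.3 Other Update Rules

**Theorem 4.3 (Lower bound for every gain rule).** *For $p\ge3$,*
$$\inf_K\mathcal R_N(K)\gtrsim N^{-1+\gamma},\qquad\gamma=\min\Big\{1,\ \frac{(p-2)\delta^2}{8\log(24/\delta)}\Big\}.$$
*In particular, no gain rule is uniformly consistent if $\delta^2\ge8\log(24\sqrt p)/(p-2)$.*

The cap $\gamma\le1$ is necessary, since the rule $K=0$ has error at most $p\sigma^2$. Together with Theorem 4.2, this places the accuracy threshold of the best gain rule between orders $p^{-1/2}$ and $(\log p/p)^{1/2}$.

## 5 Phase Transitions for Commuting Tasks

Proposition 3.1 assumes both that the tasks commute and that the weights respect their eigenbasis. We now keep only the first assumption. Define $\mathcal R_N^{\rm com}$ like $\mathcal R_N(\mathrm{GR})$, with the supremum restricted to instances in which $A_0,\dots,A_T$ commute.

**Theorem 5.1.** *We have*
$$\mathcal R_N^{\rm com}\asymp\begin{cases}N^{-1}\log N,&0<\delta\le\sqrt p-\sqrt{p-1},\\[2pt]N^{-2(1-\delta\sqrt p)/(1-\delta^2)},&\sqrt p-\sqrt{p-1}<\delta\le1/\sqrt p.\end{cases}$$
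*For $\delta>1/\sqrt p$ the second expression remains a lower bound, so $\mathcal R_N^{\rm com}\to\infty$.*

The polynomial lower bound uses a very simple stream, which observes the coordinates of $w_*$ one at a time in cyclic order. Each observation corrects its own coordinate but adds a fraction of about $\delta/\sqrt p$ of the correction to the error in every coordinate. Over one cycle, these additions outweigh the corrections when $\delta\sqrt p>1$.

## 6 Extensions

**Structured errors.** Our lower bounds concern the worst weights compatible with a spectral guarantee. They do not assert that a particular compression scheme produces such weights, and they are not lower bounds on bits of memory.

Extra structure can remove the loss. If the weights are $\delta$-accurate and also satisfy
$$H_{t+1}\preceq H_t+(1+\delta)A_t,\tag{1}$$
then the price of GR is at most $(1-\delta)^{-2}$. This is a variant of the classical argument for conservative filters (Jazwinski, 1970), and we include it in Appendix D. Harmful approximations must therefore sometimes raise the weight by more than the latest task justifies.

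**Open questions.** We do not know whether the logarithm in Theorem 4.3 can be removed. We have also not determined the exact growth exponent for commuting tasks throughout the divergent range.

## 7 Conclusion

Generalized $\ell_2$-regularization tolerates errors in the eigenvalues of its weight matrix when all matrices share an eigenbasis. General errors of the same size compound across tasks, with exact minimax price $\prod_t(1-\delta_t^2)^{-1}$. A spectral guarantee alone ensures a bounded price only if its errors are square-summable. At a fixed accuracy, it ensures consistency of the method only below about $p^{-1/2}$.

# Appendix

We take $\sigma=1$ without loss of generality and write $e_1,\dots,e_p$ for the standard basis. Put $\xi_t=\widehat w_t-w_*$, $M_t=\mathbb E\,\xi_t\xi_t^\top$ and $\Phi_t=I-K_tX_t$. Then $M_0=S_0^{-1}$ and $\xi_t=\Phi_t\xi_{t-1}+K_t\varepsilon_t$, so every gain rule satisfies
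$$M_T\succeq\Phi S_0^{-1}\Phi^\top,\qquad\Phi=\Phi_T\cdots\Phi_1.\tag{2}$$
For GR, with $Q_t=H_t+A_t$,
$$\Phi_t=Q_t^{-1}H_t=(I+H_t^{-1}A_t)^{-1},\qquad M_t=Q_t^{-1}(H_tM_{t-1}H_t+A_t)Q_t^{-1}.\tag{3}$$
When $\delta_t\equiv\delta$, we use the constants
$$g=\frac1{1-\delta^2},\qquad r=\frac\delta{1-\delta^2},\qquad c=g-\frac12,\qquad\text{for which }\theta=\frac{r^2}{2c}.$$
We need four elementary facts.

**(F1)** If $P\succ0$ and $Q$ is symmetric, then $2Q-P\preceq QP^{-1}Q$. This follows by expanding $(Q-P)P^{-1}(Q-P)\succeq0$.

**(F2)** The weight $H=S^{1/2}G^{-1}S^{1/2}$ is $\delta$-accurate for $S$ if and only if the symmetric matrix $G$ satisfies $\|G-gI\|\le r$, because $g\pm r=1/(1\mp\delta)$. For unit vectors $x,v$ with $x\ne-v$, let $Z$ be the reflection sending $x$ to $-v$. Then $G_{x,v}=gI+rZ$ is admissible and $G_{x,v}x=gx-rv$.

**(F3)** Every $A\succeq0$ is the Gram matrix of at most $\operatorname{tr}(A)/p+p$ rows of squared norm at most $p$. Indeed, an eigenvalue $\lambda$ needs $\lceil\lambda/p\rceil$ equal rows. Consequently, Gram matrices with $S_0\succeq I$, $\frac12NI\preceq S_T\preceq\frac56NI$ and $T=o(N)$ can be realized under Assumptions 4.1 and 4.2 for large $N$.

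**(F4)** If $\|F_k\|\le1$, expanding the product gives
$$\Big\|\prod_k(F_k+E_k)-\prod_kF_k\Big\|\le\exp\Big(\sum_k\|E_k\|\Big)-1.$$

## A Proof for Section 3

**Proof of Proposition 3.1.** In a common eigenbasis, (3) is a scalar recursion in each coordinate. Let $\kappa=\max_t(1-\delta_t^2)^{-1}$, and let $s,a,h$ be corresponding eigenvalues of $S_{t-1},A_t,H_t$. To pass from $M_{t-1}\preceq\kappa S_{t-1}^{-1}$ to $M_t\preceq\kappa S_t^{-1}$, it suffices that
$$\frac{\kappa(h+a)^2}{s+a}-\frac{\kappa h^2}s-a=a\Big(\kappa-1-\frac{\kappa(h-s)^2}{s(s+a)}\Big)$$
be nonnegative. The last factor is at least $\kappa(1-\delta_t^2)-1\ge0$. ∎

## B Proofs for Section 4

Both minimax lower bounds rest on a construction that runs backward in time. At each step it shows the learner one pair $(H_t,X_t)$ that is compatible with two pasts, and then selects the worse past. The main point is that these later selections do not invalidate the weights already shown.

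**Lemma B.1.** *Fix a gain rule, numbers $\rho_1,\dots,\rho_T\in(0,1)$ and $\eta\in(0,1/4]$, a matrix $R_T\succ0$ and a unit vector $\ell_T$. There are designs, weights and positive definite matrices $R_0=S_0,R_1,\dots,R_{T-1}$ such that*

*(a) $R_t$ is $4\eta$-accurate for $S_t$ for $0\le t\le T$, and $H_t$ is $(\rho_t+8\eta)$-accurate for $S_{t-1}$ for $1\le t\le T$;*

*(b) $\mathcal L(\widehat w_T)\ge\ell_T^\top R_T^{-1}\ell_T\prod_t(1-\rho_t^2)^{-1}$.*

**Proof.** *Construction.* Suppose that $R_t\succ0$ and $\ell_t\ne0$ are given. Put $W_t=\ell_t^\top R_t^{-1}\ell_t$ and $v_t=\ell_t/\sqrt{W_t}$. Choose any $u_t$ with
$$u_t^\top R_t^{-1}u_t=1,\qquad u_t^\top R_t^{-1}v_t=0.\tag{4}$$
Define
$$A_t=(1-\eta^2)u_tu_t^\top,\qquad H_t=(1-\rho_t^2)(R_t-A_t),$$
$$R^\pm=R_t-A_t\pm\rho_t\eta\,(u_tv_t^\top+v_tu_t^\top).$$
By (4), we can write $R_t=PP^\top$ with $Pe_1=u_t$ and $Pe_2=v_t$. Let $E=\operatorname{diag}(\eta,1,\dots,1)$ and $C_\pm=I\pm\rho_t(e_1e_2^\top+e_2e_1^\top)$. Then
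$$H_t=(1-\rho_t^2)PE^2P^\top,\qquad R^\pm=PEC_\pm EP^\top.\tag{5}$$
The eigenvalues of $C_\pm$ lie in $[1-\rho_t,1+\rho_t]$. Hence both $R^\pm$ are positive definite, and $H_t$ is $\rho_t$-accurate for both.

Take any design $X_t$ with Gram matrix $A_t$. This determines $K_t(H_t,X_t)$. Since the range of $X_t^\top$ is spanned by $u_t$,
$$\ell_{t-1}:=\Phi_t^\top\ell_t=\sqrt{W_t}\,v_t+\beta_t\eta u_t$$
for some real $\beta_t$. By (5),
$$\ell_{t-1}^\top(R^\pm)^{-1}\ell_{t-1}=\frac{W_t+\beta_t^2\mp2\rho_t\beta_t\sqrt{W_t}}{1-\rho_t^2}.$$
Choose $R_{t-1}\in\{R^+,R^-\}$ so that
$$W_{t-1}\ge\frac{W_t+\beta_t^2}{1-\rho_t^2}.\tag{6}$$
After $T$ steps, give task $0$ the Gram matrix $S_0=R_0$. By (2), $\mathcal L(\widehat w_T)\ge\ell_T^\top M_T\ell_T\ge W_0$, and (6) gives (b).

*Accuracy.* Summing the definitions of $R_0,\dots,R_{t-1}$ shows that
$$S_t-R_t=\sum_{i=1}^t\pm\rho_i\eta\,(u_iv_i^\top+v_iu_i^\top),$$
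with the chosen signs. Therefore
$$\pm(S_t-R_t)\preceq\eta\sum_{i=1}^t\big(u_iu_i^\top+\rho_i^2v_iv_i^\top\big).$$
The formula for $\ell_{i-1}$, the Cauchy–Schwarz inequality and (6) give
$$v_{i-1}v_{i-1}^\top\preceq(1-\rho_i^2)\big(v_iv_i^\top+\eta^2u_iu_i^\top\big).$$
Thus $\rho_i^2v_iv_i^\top\preceq v_iv_i^\top-v_{i-1}v_{i-1}^\top+\eta^2u_iu_i^\top$, and the sum telescopes:
$$\pm(S_t-R_t)\preceq\eta\Big((1+\eta^2)\sum_{i=1}^tu_iu_i^\top+v_tv_t^\top\Big)\preceq\eta(2S_t+R_t).$$
The last step uses $(1-\eta^2)\sum_iu_iu_i^\top\preceq S_t$ and $v_tv_t^\top\preceq R_t$. It follows that
$$\frac{1-2\eta}{1+\eta}S_t\preceq R_t\preceq\frac{1+2\eta}{1-\eta}S_t,$$
so $R_t$ is $4\eta$-accurate for $S_t$. Since $H_t$ is $\rho_t$-accurate for $R_{t-1}$, (a) follows. ∎

**Proof of Theorem 4.1.** *Upper bound.* Accuracy gives $(S_{t-1}^{-1/2}H_tS_{t-1}^{-1/2}-I)^2\preceq\delta_t^2I$, that is,
$$H_tS_{t-1}^{-1}H_t\preceq2H_t-(1-\delta_t^2)S_{t-1}.$$
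Add $A_t\preceq2A_t-(1-\delta_t^2)A_t$ and apply (F1):
$$H_tS_{t-1}^{-1}H_t+A_t\preceq2Q_t-(1-\delta_t^2)S_t\preceq\frac{Q_tS_t^{-1}Q_t}{1-\delta_t^2}.$$
By (3), if $M_{t-1}\preceq\kappa S_{t-1}^{-1}$ with $\kappa\ge1$, then $M_t\preceq\kappa(1-\delta_t^2)^{-1}S_t^{-1}$. Induct and take traces.

*Lower bound.* For small $\eta$, apply Lemma B.1 with one-row designs and
$$\rho_t=\delta_t-8\eta,\qquad R_T=\operatorname{diag}(1,\eta^{-1},\dots,\eta^{-1}),\qquad\ell_T=e_1.$$
The weights are $\delta_t$-accurate, and $\operatorname{tr}S_T^{-1}\le(1+4\eta)(1+(p-1)\eta)$. The rule has error at least $\prod_t(1-\rho_t^2)^{-1}$. Let $\eta\to0$. ∎

**Proof of Theorem 4.2.** *Upper bounds.* Fix $\ell_T\ne0$, and set $\ell_{t-1}=\Phi_t^\top\ell_t$ and $b_t=Q_t^{-1}\ell_t$. By (3),
$$\ell_T^\top M_T\ell_T=\ell_0^\top S_0^{-1}\ell_0+\sum_{t=1}^Tb_t^\top A_tb_t.\tag{7}$$
We let each task arrive continuously. For $s\in(t-1,t)$, define
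$$S=S_{t-1}+(s-t+1)A_t,\qquad H=H_t+(s-t+1)A_t,\qquad\ell=Hb_t.$$
The matrix $H$ is $\delta$-accurate for $S$. The functions $S$ and $\ell$ extend continuously to $[0,T]$, with values $S_t$ and $\ell_t$ at the integers, and $\ell$ never vanishes. Put
$$z=S^{-1/2}\ell,\quad W=\|z\|^2,\quad G=S^{1/2}H^{-1}S^{1/2},\quad B=S^{-1/2}A_tS^{-1/2},\quad L=\log\det S.$$
Then $\dot L=\operatorname{tr}B$, $\dot\ell=A_tb_t$ and $S^{1/2}b_t=Gz$. Differentiating $W=\ell^\top S^{-1}\ell$ gives
$$\dot W=2z^\top BGz-z^\top Bz.\tag{8}$$
Hence $b_t^\top A_tb_t-\dot W=(Gz-z)^\top B(Gz-z)$. Integrate this identity, and use (7) and $\|G-I\|\le\delta/(1-\delta)$, to obtain
$$\ell_T^\top M_T\ell_T\le W(T)+\frac{\delta^2}{(1-\delta)^2}\int_0^TW\dot L\,ds.\tag{9}$$
By (F2), $Gz=gz+f$ with $\|f\|\le r\|z\|$. Completing the square in (8),
$$-\dot W=-2c\,z^\top Bz-2z^\top Bf\le\frac{f^\top Bf}{2c}\le\theta W\dot L.$$
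Thus $W(s)\le W(T)e^{\theta(L(T)-L(s))}$. Substitute this in (9), recall that $W(T)=\ell_T^\top S_T^{-1}\ell_T$, and sum over $\ell_T=e_1,\dots,e_p$. This proves (i).

Under Assumptions 4.1 and 4.2, $D\le(\operatorname{tr}S_T/p)^p\le N^p$, which gives the upper bound in (ii).

*Blocks.* A *block* is a finite sequence of Gram matrices and $\delta$-accurate weights that takes the pooled matrix from $I$ to a diagonal matrix $\Gamma$. Its *transfer matrix* is $\Psi=\Gamma^{1/2}\Phi$, where $\Phi$ is the product of its maps $\Phi_t$.

A block can be started at any diagonal $S\succ0$ by replacing each Gram matrix and weight $Y$ by $S^{1/2}YS^{1/2}$. Accuracy is preserved, the block ends at $\Gamma S$, and its error map is $(\Gamma S)^{-1/2}\Psi S^{1/2}$. Thus both $\Gamma$ and $\Psi$ multiply when blocks are concatenated. Indices below are taken modulo $p$.

*Amplifying coordinate $j$.* Let $a=r/(2c)=\delta/(1+\delta^2)$, $b=\sqrt{1-a^2}$ and $x_\pm=ae_j\pm be_{j+1}$. For small $h$, present two tasks with Gram matrices $\frac h2x_\pm x_\pm^\top$. Use the weights $S^{1/2}G_{x_\pm,e_j}^{-1}S^{1/2}$, where $S=I+O(h)$ is the current pooled matrix. With $V=a^2e_je_j^\top+b^2e_{j+1}e_{j+1}^\top$, (3) and (F2) give
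$$\Gamma=I+hV,\qquad\Psi=I+hJ+O(h^2),$$
$$J=\tfrac12V-\tfrac12\sum_\pm(gx_\pm-re_j)x_\pm^\top=-cV+ra\,e_je_j^\top.$$
The matrix $J$ is diagonal. Its $j$th entry is $ra-ca^2=\theta/2>0$, and its other entries are nonpositive.

For a large parameter $\tau$, repeat this pair $n=\lceil\tau^3\rceil$ times with $h=\tau/n$. Call the resulting transfer matrix $\Psi_j$. Since $nh^2\to0$, (F4) with $F_k=e^{h(J-\theta I/2)}$ yields
$$e^{-\theta\tau/2}\Psi_j\to e_je_j^\top\qquad(\tau\to\infty).$$

*Passing to coordinate $j+1$.* Present one task with $A=I$ and $H=I+\delta(e_je_{j+1}^\top+e_{j+1}e_j^\top)$. This block has $\Gamma=2I$ and transfer matrix $\Pi_j=\sqrt2\,(I-(H+I)^{-1})$, for which
$$e_{j+1}^\top\Pi_je_j=\beta:=\frac{\sqrt2\,\delta}{4-\delta^2}>0.$$

*One cycle.* Run the amplifying and passing blocks for $j=1,\dots,p$ in turn. The cycle has $O(\tau^3)$ tasks and $\Gamma=\Lambda I$, where
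$$\Lambda=2^p(1+ha^2)^n(1+hb^2)^n\le2^pe^\tau,\qquad\Lambda\sim2^pe^\tau.$$
Its transfer matrix $\Psi=\Pi_p\Psi_p\cdots\Pi_1\Psi_1$ satisfies $e^{-p\theta\tau/2}\operatorname{tr}\Psi\to\beta^p$. For large $\tau$, its spectral radius therefore obeys
$$\varrho(\Psi)\ge|\operatorname{tr}\Psi|/p\ge c_0\Lambda^{p\theta/2},\qquad c_0=c_0(p,\delta)>0.\tag{10}$$

For (ii), choose $\tau$ with $2^pe^\tau=N/2$ and run one cycle from $S_0=\frac N{2\Lambda}I\succeq I$. Then $S_T=\frac N2I$, and (F3) applies. By (2) and (10),
$$\mathcal L(\widehat w_T)\ge\frac2N\|\Psi\|_F^2\gtrsim N^{-1+p\theta}.$$

For (iii), fix $\tau$ so large that (10) holds and $c_0\ge\Lambda^{-\epsilon/2}$. Repeat the cycle forever from $S_0=I$, realizing the tasks by (F3). During cycle $k+1$ we have $\Lambda^kI\preceq S_t\preceq\Lambda^{k+1}I$, and $N_t$ is within a constant factor of $\Lambda^k$. The transfer matrix is $\Psi^k$, multiplied on the left by one of finitely many invertible matrices. By (2) and (10), $\mathcal L(\widehat w_t)$ is at least a constant times
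$$\Lambda^{-k}\varrho(\Psi)^{2k}\ge\Lambda^{k(p\theta-1-\epsilon)}.$$
All these constants are independent of $t$. ∎

**Proof of Theorem 4.3.** Apply Lemma B.1 with $\rho_t=\rho=\delta/2$, $\eta=\delta/20$ and $R_T=mI$, where $m=2N/3$. The horizon $T$ is chosen below. The weights are $\delta$-accurate. Since $4\eta\le1/5$, part (a) also gives
$$\tfrac12NI\preceq S_T\preceq\tfrac56NI,\qquad R_t\preceq2mI.$$
It remains to choose the vectors $u_t$ so that $S_0\succeq I$ holds for a large enough $T$.

Take $u_t$ in the span of three leading eigenvectors of $R_t$, subject to (4) and $u_t^\top R_t^{-2}v_t=0$. This is possible because there are only two homogeneous linear constraints. Put
$$\omega=(1-\rho^2)^{-1},\qquad\Lambda=\omega/\eta^2,\qquad\nu=\Lambda^{1/(p-2)}.$$
With $\bar u=R_t^{-1}u_t$ and $\bar v=R_t^{-1}v_t$, formula (5) gives $\det R_{t-1}=\Lambda^{-1}\det R_t$ and
$$R_{t-1}^{-1}=R_t^{-1}+(\Lambda-1)\bar u\bar u^\top+(\omega-1)\bar v\bar v^\top\mp\frac{\omega\rho}\eta(\bar u\bar v^\top+\bar v\bar u^\top).$$
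Here $\bar u^\top\bar v=0$ and $\|\bar v\|^2\le\operatorname{tr}R_t^{-1}$. Also $\|\bar u\|^2\le1/\lambda_3$, where $\lambda_3$ is the third largest eigenvalue of $R_t$. For $k=T-t$,
$$m^p\Lambda^{-k}=\det R_t\le(2m)^2\lambda_3^{p-2},$$
so $m/\lambda_3\le4\nu^k$. Therefore $d_k=m\operatorname{tr}R_{T-k}^{-1}$ satisfies
$$d_0=p,\qquad d_{k+1}\le\omega d_k+4\Lambda\nu^k.$$

Let $\Omega=\omega^{1/\gamma}\ge\omega$. Since $\Lambda<(24/\delta)^2$,
$$\log\nu<\frac{2\log(24/\delta)}{p-2}\le\frac{\delta^2}{4\gamma}\le\log\Omega.$$
Dividing the recursion by $\Omega^{k+1}$ and summing gives $d_k\le C\Omega^k$, where $C=p+4\Lambda/(1-\nu/\Omega)$.

Let $T$ be the largest integer with $C\Omega^T\le m$. Then $T=O(\log N)$ and $\operatorname{tr}S_0^{-1}\le1$, so $S_0\succeq I$. Using the designs of (F3) in the construction, we obtain an instance that satisfies both assumptions. By part (b) of the lemma,
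$$\mathcal L(\widehat w_T)\ge\frac{\omega^T}m=\frac{\Omega^{\gamma T}}m\ge\frac{m^{\gamma-1}}{(C\Omega)^\gamma}.$$
The constants do not depend on the rule. Finally, the stated condition on $\delta^2$ implies $\delta\ge p^{-1/2}$ and hence $\gamma=1$. ∎

## C Proof for Section 5

**Proof of Theorem 5.1.** The condition $\delta\le\sqrt p-\sqrt{p-1}$ is equivalent to $r\sqrt p\le c$. In the second range of the theorem, $c<r\sqrt p\le g\le2c$.

*Upper bounds.* Rotate so that every $A_t$ is diagonal, and use the interpolation from the proof of Theorem 4.2. Now $S$ and $B$ are diagonal, so
$$\dot z=B(Gz-z/2)=B(cz+f).$$
For $q\ge2$ let $Y=(p^{-1}\sum_j|z_j|^q)^{1/q}$. Then $Y\le\|z\|\le\sqrt p\,Y$, and so $|f_j|\le r\sqrt p\,Y$. Hence
$$-pY^{q-1}\dot Y\le\sum_jB_{jj}|z_j|^{q-1}\big(r\sqrt p\,Y-c|z_j|\big)\le m_qY^q\dot L,$$
where
$$m_q=\max_{x\ge0}x^{q-1}(r\sqrt p-cx)=\frac{r\sqrt p}q\Big(\frac{(q-1)r\sqrt p}{qc}\Big)^{q-1}.$$
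Integrating gives
$$W(s)\le p\,W(T)\exp\{2m_q(L(T)-L(s))/p\}.\tag{11}$$
Recall that $L(T)-L(0)\le p\log N$.

If $r\sqrt p\le c$, then $m_q\to0$ as $q\to\infty$. Thus $W(s)\le pW(T)$, and (9) bounds the price by $O(\log N)$.

If $c<r\sqrt p\le2c$, take $q=r\sqrt p/(r\sqrt p-c)\ge2$, for which $m_q=r\sqrt p-c>0$. By (9) and (11), the error is $O(N^{2m_q-1})$. The exponent is
$$2m_q-1=2(r\sqrt p-g)=-\frac{2(1-\delta\sqrt p)}{1-\delta^2}.$$

*Logarithmic lower bound.* Let $T=\lfloor\log_2(N/2)\rfloor$ and $S_0=\frac N2\operatorname{diag}(1,2^{-T},1,\dots,1)$. Each task doubles the second diagonal entry, so $A_t=(S_{t-1})_{22}\,e_2e_2^\top$. Then $S_T=\frac N2I$, and (F3) applies.

Use the weights of (F2) with $G=I+\mu(e_1e_2^\top+e_2e_1^\top)$ and $\mu=\delta/(1+\delta)$. They are admissible because $1\pm\mu\in[1/(1+\delta),1/(1-\delta)]$.

Write $\zeta_t=S_t^{1/2}\xi_t$ and $S_{t-1}^{-1/2}X_t^\top\varepsilon_t=\chi_te_2$. The variable $\chi_t$ has variance one and is independent of $\zeta_{t-1}$. We have $\xi_t=\xi_{t-1}+Q_t^{-1}(X_t^\top\varepsilon_t-A_t\xi_{t-1})$ and $(G^{-1}+e_2e_2^\top)^{-1}e_2=(\mu e_1+e_2)/2$. Therefore
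$$\zeta_{t,1}=\zeta_{t-1,1}+\frac\mu2(\chi_t-\zeta_{t-1,2}),\qquad\zeta_{t,2}=\frac{\chi_t+\zeta_{t-1,2}}{\sqrt2}.$$
The covariance of $\zeta_0$ is $I$. By induction, $\zeta_{t,1}$ and $\zeta_{t,2}$ are uncorrelated, with variances $1+t\mu^2/2$ and $1$. Hence
$$\mathcal L(\widehat w_T)\ge\frac{2+T\mu^2}N\gtrsim\frac{\log N}N.$$

*Polynomial lower bound.* Let task $0$ have the rows $\sqrt p\,e_1^\top,\dots,\sqrt p\,e_p^\top$. Afterwards present these rows cyclically, one per task. Let $v=(1,\dots,1)^\top/\sqrt p$, and for row $j$ use the weight of (F2) with $G=G_{e_j,v}$.

During cycle $k$ the pooled matrix is $kp(I+O(1/k))$. By (3), the error map of this cycle is
$$I+J/k+O(k^{-2}),\qquad J=-\sum_j(ge_j-rv)e_j^\top=r\sqrt p\,vv^\top-gI.$$
The matrix $J$ is symmetric with largest eigenvalue $\lambda=r\sqrt p-g$. The map therefore equals $e^{\lambda/k}(F_k+E_k)$, where $F_k=e^{(J-\lambda I)/k}$ and $\|E_k\|=O(k^{-2})$. Every product of the $F_k$ has norm one.

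Choose $k_0$ with $\sum_{k\ge k_0}\|E_k\|\le1/4$. By (F4), the product of the maps for $k_0\le k<n$ has norm at least
$$\tfrac12\exp\Big(\lambda\sum_{k_0\le k<n}\frac1k\Big)\gtrsim n^\lambda.$$
The first $k_0-1$ cycles contribute a fixed invertible factor. Stop after $n-1$ cycles, where $n=\lfloor N/p\rfloor$. Then $np$ samples have been used and $S_T=npI$, so both assumptions hold for large $N$. By (2),
$$\mathcal L(\widehat w_T)\gtrsim N^{2\lambda}=N^{-2(1-\delta\sqrt p)/(1-\delta^2)}.$$
This argument is valid for every $\delta\in(0,1)$. ∎

## D Proof for Section 6

Assume (1) and put $P_t=H_t+(1+\delta)A_t$. Accuracy of $H_1$ gives $(1-\delta)M_0\preceq H_1^{-1}$. If $(1-\delta)M_{t-1}\preceq H_t^{-1}$, then (3) and (F1) give
$$(1-\delta)M_t\preceq Q_t^{-1}(2Q_t-P_t)Q_t^{-1}\preceq P_t^{-1}.$$
By (1), $P_t^{-1}\preceq H_{t+1}^{-1}$, so the induction continues. Since $P_T\succeq(1-\delta)S_T$, we conclude that $M_T\preceq(1-\delta)^{-2}S_T^{-1}$. ∎
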